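# Randomized Navigation to a Wall among Rectangles: Ratio $n^{o(1)}$ on the First Trip and $\sqrt2+o(1)$ Thereafter

Claude

*Autonomous unpublished manuscript*

## Abstract

A point robot travels repeatedly between a point $s$ and a vertical wall at distance $n$. The plane contains unknown axis-parallel rectangles with integral $x$-coordinates, which the robot detects by touch. Let $L$ be the length of a shortest path. Blum and Chalasani gave a deterministic strategy whose $i$th trip has length $O(L\sqrt{n/i})$ for $i\le n$. They also showed that every deterministic strategy needs $\Omega(n)$ trips to bring its average down to $O(L)$.

We give a randomized strategy for scenes that are fixed in advance. Its first trip has expected length $n^{o(1)}L$, and each later trip has expected length at most $(\sqrt2+o(1))L$. In the rectilinear metric the later trips are within $1+o(1)$ of optimal. For a point target on the same horizontal line as $s$, the result holds with $2\sqrt2$ in place of $\sqrt2$.

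## 1 Introduction

A robot that must cross unfamiliar terrain many times can afford to spend some effort looking for a good route. How much effort does it take to find one that is nearly the shortest?

We study this question in the setting of Blum and Chalasani [3], where the obstacles are axis-parallel rectangles. They settled it for deterministic robots. For $k\le n$, a search of length $O(L\sqrt{nk})$ finds a path of length $O(L\sqrt{n/k})$, and the resulting total for $k$ trips is optimal. Thus a path of length $O(L)$ costs $\Theta(nL)$, as much as exploring the whole relevant region. They asked whether randomization helps. We show that it lowers this cost to $n^{o(1)}L$.

### 1.1 Results and goodness measures

We use the two measures of [3], with expected lengths. The *per-trip ratio* compares the $i$th trip with $L$, and the *cumulative ratio* compares the average of the first $k$ trips with $L$.

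| | Deterministic [3], for $i,k\le n$ | Randomized (Theorem 1) |
|---|---|---|
| First trip | $\Theta(\sqrt n)$ | $n^{o(1)}$ |
| Trip $i\ge2$ | $O(\sqrt{n/i})$ | $\sqrt2+o(1)$ |
| Cumulative, $k$ trips | $\Theta(\sqrt{n/k})$ | $\sqrt2+o(1)+n^{o(1)}/k$ |

The number of trips needed for a constant cumulative ratio therefore falls from $\Theta(n)$ to $n^{o(1)}$. Only distance is charged, not computation. The $o(1)$ terms decay very slowly, so the result is purely asymptotic.

### 1.2 Main ideas and the basic strategy

We divide the $x$-axis by a tree of depth $H$. Each node keeps upper bounds on the cost of crossing its interval, and these are improved in rounds. In a round, a node consults the old values of all its children, but the new values of only a few random children. Each round multiplies the work, so we can afford far fewer than $H$ of them.

Two facts make this sufficient. At most nodes, a shortest path rises in proportion to the cost it incurs, and all such routes lie in a thin tube. Inside a thin tube, a smoothed minimum can follow the children's improvements with a delay of a small fraction of a round.

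This method needs free vertical motion. Obstacles that make vertical motion expensive also provide horizontal corridors, and we use these to reduce a general scene to a grid.

### 1.3 Related Work

For one trip the deterministic ratio is $\Theta(\sqrt n)$ [11, 4]. The best published randomized upper bound we know is $O(n^{4/9}\log n)$ [2], and a constant ratio on the first trip is impossible [7]. A one-trip bound does not by itself make later trips any shorter.

Sampling a tree of intervals comes from work on edit distance by Andoni, Krauthgamer and Onak [1]. Mao and Rubinstein [9] exploit the near-straightness of alignments at most scales. A recent preprint [10] gives an almost-linear approximation scheme for edit distance, and its statement prompted the present attempt. We know it only through its abstract, and the methods may overlap. Its statement does not imply ours: two strings describe their whole alignment grid, whereas a scene can have about $n^2$ independent features and the robot must walk to each one it inspects.

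We also use Clarkson's reweighting [5], fixed-share weights [6], entropies of marginals [8] and optimistic prediction [12]. The sweeps and the room recursion in Section 5 are due to Blum, Raghavan and Schieber [4]. We prove the forms we need.

## 2 The model

The start is $s=(0,0)$ and the wall is the line $x=n$, for an integer $n$. Obstacles are disjoint open axis-parallel rectangles with sides at least 1 and integral $x$-coordinates. The robot may pass between obstacles that touch. It knows $n$ and its own position, senses only by contact, and remembers what it has found. The scene is chosen before the robot's coins are tossed.

Let $L$ and $L_1$ be the least Euclidean and $\ell_1$ lengths of a free path from $s$ to the wall. Then $n\le L\le L_1\le\sqrt2L$.

**Theorem 1.** *There is a randomized strategy whose first trip, in every scene, has expected length at most*
$$L\cdot n^{O(\log\log\log n/\log\log n)},$$
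*and whose later trips each have expected length at most $(1+O(1/\log\log n))L_1$.*

**Conventions.** We assume $n$ is large and put $\lambda=\lceil\log\log n\rceil$, with logarithms to base 2. A factor is *subpolynomial* if it is $n^{O(\log\lambda/\lambda)}$. A probability is *negligible* if it is $n^{-\omega(1)}$. Distances are $\ell_1$ distances from now on.

## 3 The Search Algorithm: Preliminaries

Let $M=\Theta((\log n)^{1/30})$ be a power of two. Let $N=M^H$ be the least power of $M$ that is at least $n$, so $H=\Theta(\log n/\lambda)$. Put
$$b=2^{\lambda^2},\quad a=b^4,\quad \xi=a^{-2},\quad\theta=\lambda^{-9},\quad\delta=M^{-3},\quad\zeta=M^{-12},$$
$$T=\lceil\sqrt{\log n}\rceil,\qquad J=\lceil H/\lambda^4\rceil .$$
Every fixed power of $\lambda$ is $o(M)$, and every fixed power of $\log n$ is $o(b)$.

A *grid scene* has vertices $\{0,\dots,N\}\times\mathbb Z$. All vertical edges are open, and each horizontal edge is open or closed. A *walker* moves along open edges at unit cost and senses the edges at its vertex. A *column* is the region between two consecutive integer vertical lines. A path is *rightward* if it never steps left.

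**Theorem 2.** *Suppose a grid scene has a rightward path of length $d^*\le3\lambda N$ from $(0,0)$ to the line $x=N$. Except with negligible probability, the walker can find such a path of length at most $d^*+O(N)$, using a number of steps that is $N$ times a subpolynomial factor.*

Form the tree with root $[0,N]$ in which each node $v$ has $M$ equal subintervals $v_1,\dots,v_M$ as children. Its leaves are columns. A *state* of $v$ is a pair of rows $q=(y,y')$, and its *rise* is $\Delta(q)=y'-y$.

Let $d(v,q)$ be the length of a shortest rightward path from row $y$ at the left end of $v$ to row $y'$ at the right end. It is at least $\max(1,|\Delta(q)|)$ and is 1-Lipschitz in $q$. A *table* is any function of nodes and states. We omit $v$ when it is clear.

**Lemma 3 (Rough paths).** *If $d=d(v,q)\le n^{O(1)}$, then except with negligible probability the walker finds a rightward path for $q$ of length at most $ad$, in $n^{O(1/\lambda)}d$ steps.*

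**Pro.** We define a procedure $\mathrm{Step}_j$ that starts at some vertex $(x,z)$, ends in row $z$, and never passes the right end of $v$. $\mathrm{Step}_1$ crosses one column if that column has an open edge within $b$ rows of $z$.

For $j\ge2$, call the rows $z+ib^{j-1}$, $|i|\le b$, *lanes*, and give each weight 1. Let $m=\lceil\log n\rceil^3$. Repeat the following $b$ times.

1. Draw $m$ lanes independently by weight. Run $\mathrm{Step}_{j-1}$ from the current line in each distinct lane drawn, retracing after each run. Adopt a run that went furthest.
2. With probability $m/b$, run $\mathrm{Step}_{j-1}$ in all the other lanes too. Double the weight of each lane that *beats* the adopted run, meaning that it goes strictly further.
3. Advance along the adopted path.

By induction, the adopted path of $\mathrm{Step}_j$ has length at most $3jb^{j+1}$. Except with negligible probability each call makes at most $7mb$ recursive calls, so the cost is $O(m)^jb^{j+1}$.

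Fix a shortest path for $q$, and let $z_x$ be the row in which it leaves line $x$. Put $\rho_j=\frac12\bigl(b(1-1/\log n)\bigr)^{j-1}$. We claim that if $|z-z_x|\le b^j$, then except with negligible probability $\mathrm{Step}_j$ either reaches the end of $v$, or reaches a line $x'$ such that the fixed path has length at least $\rho_j$ between $(x,z_x)$ and $(x',z_{x'})$.

This is clear for $j=1$. For $j\ge2$, let $z^*$ be the lane nearest $z_x$. Until the goal is met, the fixed path is within $b^{j-1}$ of $z^*$. Imagine that every lane is run in every iteration. By induction, each iteration in which $z^*$ does not beat the adopted run passes length at least $\rho_{j-1}$ of the fixed path.

Let $Y$ be the number of other iterations. By symmetry, the lanes that beat the best of $m$ draws carry an expected share of at most $1/(m+1)$ of the weight. So the final weight $w$ of $z^*$ has expectation at most $(2b+1)(1+1/b)^b\le9b$. Also, $w^{-1}(1-m/2b)^{-Y}$ has expectation 1. By Markov's inequality both quantities are at most $n^\lambda$, except with negligible probability. Then $Y\le4\lambda b\ln n/m\le b/\log n$, which proves the claim.

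Run $\mathrm{Step}_1,\mathrm{Step}_2,\dots$ from the left endpoint of $q$ until one reaches the end of $v$, and then move to row $y'$. This happens by the first $j$ with $\rho_j>d$. For that $j$ we have $b^j=O(b^2d)$ and $j=O(\log n/\lambda^2)$, which gives both bounds. ∎

A computation about a state begins and ends at its left endpoint. The walker reaches nearby states of descendants by following a rough path and then moving vertically.

**Conventions.** A *stored* quantity is computed with its own coins when first needed, and is then remembered. Each has a tolerance, which it violates with negligible probability if the quantities it depends on meet theirs.

For the analysis, imagine that all stored quantities are computed in order of dependence, and that any violation is replaced by a correct value. The cost bounds below show that the walker then needs only quantities whose rows and scales are at most $n^2$ in absolute value. There are polynomially many of these, so except with negligible probability none of them was replaced. We therefore assume that all tolerances hold.

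The lengths of rough paths form a stored table $f$ with $d\le f\le ad$.

## 4 The Algorithm for Grid Scenes

The algorithm consists of *stages*. A stage receives a stored table with $d\le f\le\alpha d$, where $1\le\alpha\le a$, and defines one with $d\le f'\le(1+\alpha/\lambda^2)d$.

### 4.1 Smoothing the table

A *route* for $q=(y,y')$ is a sequence of rows $y=z_0,z_1,\dots,z_M=y'$. Its child states are $q_i=(z_{i-1},z_i)$. For a table $g$, let $Rg(v,q)$ be the minimum of $\sum_ig(v_i,q_i)$ over routes, and let $Rg=d$ at leaves.

**Lemma 4.** *There is a 1-Lipschitz table $W$, equal to $d$ at leaves, such that $D=\min(W,RW)$ is 1-Lipschitz and*
$$d\le D\le W\le5\alpha d,\qquad W-D\le5\alpha d/T .$$
*If $d(v,q)=O(B)$, then $W(v,q)$ and $D(v,q)$ can be computed within $\xi^2B$ from $Q=2^{O(\lambda\sqrt{\log n})}$ values of $f$ and leaf distances. These concern $v$ and its descendants, and rows within $O(a^2B)$ of $q$.*

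**Proof.** Call $p$ an *anchor* if its coordinates are divisible by a power of two $g\ge\max(1,f(p)/2\alpha)$. Let $U(q)$ be the minimum of $f(p)+|p-q|$ over anchors $p$, except that $U=d$ at leaves. Then $U$ is 1-Lipschitz and $U\ge d$. Rounding $q$ to multiples of a power of two in $[d(q),2d(q))$ gives an anchor, and shows that $U\le5\alpha d$.

Put $W=\frac1T\sum_{k=0}^{T-1}R^kU$. The operator $R$ is concave and preserves both the Lipschitz property and the bounds on $U$. Hence
$$RW\ge W-(U-R^TU)/T\ge W-5\alpha d/T .$$

To approximate $U(q)$, fix a power of two $g_0\le B$. Examine the states within $O(aB)$ of $q$ whose coordinates are multiples of $g_0$. Minimize $f(p)+|p-q|$ over those that are anchors or have $f(p)\le2\alpha^2g_0$. An anchor off this mesh has $d\le\alpha g_0$, so its rounding qualifies. A qualifying non-anchor has $U(p)\le10\alpha^3g_0$. The error is therefore $O(\alpha^3g_0)$. If more accuracy is required than $g_0=1$ gives, examine all nearby anchors, which is exact.

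Finally, $W$ and $D$ are obtained by taking minima and averages of sums of at most $M^T$ values of $U$, on rows within $O(aB)$ of $q$. By the Lipschitz property, it suffices to round these rows, and approximate these values, within $\xi^2B/M^{T+2}$. ∎

### 4.2 Straight routes

For $c\ge|\Delta(q)|$, $c>0$, put $\Psi(q,c)=2c+\Delta(q)^2/c$. This function is $O(1)$-Lipschitz, and its derivative in $c$ is at least 1.

For a route for $q$, write $c_i=W(v_i,q_i)$, $C=\sum c_i$ and $\sigma=\Delta(q)/C$. Its *excess* is
$$X=\sum_i\Psi(q_i,c_i)-\Psi(q,D(q)).$$
Expanding the squares, and using $C\ge D(q)$, gives
$$X\ \ge\ C-D(q)+\sum_i\frac{(\Delta(q_i)-\sigma c_i)^2}{c_i}\ \ge\ 0.\tag{1}$$
The route is *straight at scale $B$* if $W(q)\le2B$, $D(q)-|\Delta(q)|\ge\theta B$ and $X\le2\zeta B$.

**Lemma 5.** *Let $z,\tilde z$ be straight routes at scale $B$ for states $q,\tilde q$ with $|q-\tilde q|\le\eta B$, where $\eta\ge\sqrt\zeta$. Put $e_i=|z_i-\tilde z_i|$ and $\tilde C_{jk}=\sum_{j<i\le k}\tilde c_i$. Then for $j<k$,*
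$$e_k=O(\theta^{-2})\bigl(e_j+\eta\tilde C_{jk}+\sqrt\zeta B\bigr).$$
*In particular, $e_k=O(\theta^{-2}\eta B)$ for all $k$.*

**Proof.** By (1), $\theta B\le C\le D(q)+2\zeta B\le3B$, so $1-|\sigma|\ge\theta/3$. By (1) and Cauchy–Schwarz, $z_k-z_j=\sigma C_{jk}+O(\sqrt\zeta B)$. The same statements hold for $\tilde z$. Since $D$ is Lipschitz, $|C-\tilde C|=O(\eta B)$, and hence $|\sigma-\tilde\sigma|=O(\eta/\theta)$.

Replace the rows of $\tilde z$ with indices strictly between $j$ and $k$ by those of $z$. The result is a route for $\tilde q$, so its cost is at least $D(\tilde q)\ge\tilde C-2\zeta B$. Its cost is at most $\tilde C-\tilde C_{jk}+C_{jk}+e_j+e_k$. Together with the symmetric argument, this gives
$$|C_{jk}-\tilde C_{jk}|\le e_j+e_k+2\zeta B .$$
Subtracting the expressions for $z_k-z_j$ and $\tilde z_k-\tilde z_j$ now yields
$$(1-|\sigma|)e_k\le2e_j+O(\eta/\theta)\tilde C_{jk}+O(\sqrt\zeta B).$$
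The last assertion is the case $j=0$. ∎

### 4.3 Improving the table

A *scale* is a power of two $B\ge1$. For each node and scale, partition the states into square *cells* of side $\delta B$. A cell, and each state in it, is *legal* if the cell contains a state with $W\le B$.

*Mesh rows* are multiples of $\max(1,\xi B)$. A *mesh state* is a pair of mesh rows, so every state is within $\xi B$ of one. A *mesh route* uses mesh rows within $3B$ of its first row.

For every internal node $v$, scale $B$ and mesh state $p$ with $W(p)\le2B$, we store a *plan* with three parts.

- A number $\hat D$ between $D(p)$ and $D(p)+\xi B$.
- For each child state $q_i$ of a mesh route, a scale $\beta(q_i)$ between $W(q_i)+B/M^2$ and four times this amount.
- A set $\mathcal S(p)$ of straight mesh routes. If $D(p)-|\Delta(p)|\ge2\theta B$, it must contain every mesh route with excess at most $\zeta B$.

The approximations in Lemma 4 suffice to compute a plan.

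If $\mathcal S(p)\neq\emptyset$, let $B_i=B_i(p)$ be the largest $\beta(q_i)$ over its routes. By Lemma 5 these routes lie within $O(\theta^{-2}M^{-6}B)$ of each other. Hence any two of them have child states $q_i,\tilde q_i$ satisfying
$$W(q_i)+B/M^2\le B_i\le4W(q_i)+8B/M^2,\qquad|q_i-\tilde q_i|\le\theta^2\delta B_i.\tag{2}$$
In particular, $\sum_iB_i=O(B)$.

We now define stored values $V_r(v,B,q)$ for legal $q$ and rounds $0\le r\le J$. Put $V_0=3B$. At a leaf put $V_r=d$ for $r\ge1$; these values are found by scanning $O(B)$ rows, and a *sample* of them is exact. At an internal node, each plan supplies up to two candidate values.

**The delayed value.** Let
$$K_r(p)=\min\Bigl\{\hat D,\ \min_{\text{mesh routes}}\ \sum_iV_{r-1}(v_i,\beta(q_i),q_i)\Bigr\},\qquad K_0=K_1 .$$

**The straight value.** Suppose $\mathcal S(p)\ne\emptyset$. Let $u_r$ be the vector of values $V_r(v_i,B_i,q_i)$, over all $i$ and all child states occurring in $\mathcal S(p)$. Let $Z_r=u_1+\dots+u_r$.

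For a distribution $\mu$ on $\mathcal S(p)$, let $\mu_i$ be the law of $q_i$, and write $\langle\mu,Z\rangle=\sum_i\mathbf E\,Z(i,q_i)$. With $\mathrm{Ent}$ denoting entropy in natural units, define
$$\Phi(Z)=\min_\mu\Bigl[\langle\mu,Z\rangle-\theta\sum_iB_i\,\mathrm{Ent}(\mu_i)\Bigr].$$
Let $\mu^r$ attain the minimum at $Z_{r-1}+u_{r-1}$. Put $A_0=3\sum B_i$ and
$$A_r(p)=\Phi(Z_{r-1}+u_{r-1})-\Phi(Z_{r-1})-\langle\mu^r,u_{r-1}-u_r\rangle.\tag{3}$$
Values from round $r$ enter only through the linear term $\langle\mu^r,u_r\rangle$.

**Combining the candidates.** For a legal state $q$, every mesh state $p$ within $2\delta B$ of $q$ has a plan. It offers $q$ the *options* $K_r(p)+|p-q|/\delta$ and, if defined, $A_r(p)+|p-q|/\delta$. Let $\ell_r$ be the vector of these $a^{O(1)}$ options.

Let $\tau=\theta^2B$, let $w_1$ be the uniform distribution on options, and define
$$\varphi_r(\ell)=-\tau\ln\sum_ow_r(o)e^{-\ell(o)/\tau},\qquad w_{r+1}=(1-\xi^2)\nabla\varphi_r(\ell_r)+\xi^2w_1 .$$

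> **Procedure Sample**$(v,B,\text{cell},r)$
>
> 1. Obtain the plans of all mesh states $p$ that offer options to the cell. Obtain all the child values they use from rounds before $r$.
> 2. Let $\pi_i$ be proportional to $\max_pB_i(p)$. Repeat $\theta^{-7}$ times: draw $i$ from $\pi$, and take one fresh round-$r$ sample on each cell of $v_i$ that, for some $p$, has scale $B_i(p)$ and contains a child state from $\mathcal S(p)$. For each $p$, record the $\mu_i^r$-average of these samples, divided by $\pi_i$. (Skip this if every $\mathcal S(p)$ is empty.)
> 3. Substitute the mean record for $\langle\mu^r,u_r\rangle$ in (3). This gives each $q$ in the cell an estimate $\hat\ell$ of $\ell_r$. Obtain an independent estimate $\hat\ell'$ in the same way.
> 4. For each $q$, put $h=\min(\ell_{r-1},\hat\ell+\theta^3B)$ coordinatewise. Return
> $$\varphi_r(h)+\langle\nabla\varphi_r(h),\hat\ell'-h\rangle+(J+1-r)\xi B,$$
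> truncated to $[-B,3B]$.

The stored function $V_r$ on a cell is the average of $\xi^{-5}$ independent samples. Its tolerance, justified by Hoeffding's inequality, is to lie within $\xi^2B$ of the expected sample at every state.

Finally, put $f'(v,q)=V_J(v,B,q)$, where $B$ is a stored scale between $W(q)$ and $4W(q)$.

### 4.4 Correctness

We will show that for legal states of any node and scale,
$$d\le V_J\le\dots\le V_1\le V_0,\tag{4}$$
$$|q-\tilde q|\le\theta^2\delta B\ \Longrightarrow\ |V_r(q)-V_r(\tilde q)|=O(\theta^2\lambda^2B).\tag{5}$$
Both hold at leaves. The next two lemmas give the induction step. They use the following consequence of $e^x\le1+x+x^2$ on $[0,1]$. If a random variable $Y\ge0$ varies over an interval of length at most $\rho\tau'$, where $\rho\le1$, then
$$\tau'\ln\mathbf E\,e^{Y/\tau'}\le(1+\rho)\,\mathbf EY.\tag{6}$$

**Lemma 6.** *Suppose (4) and (5) hold at the children of $v$. Then $d(p)\le A_r(p)\le A_{r-1}(p)$, and for each route in $\mathcal S(p)$,*
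$$\sum_{r=1}^JA_r(p)\le\sum_{r=1}^J\sum_iV_r(v_i,B_i,q_i)+O(\theta\lambda^2B).$$

**Proof.** Put $I_0=A_0$ and
$$I_r=\Phi(Z_r)-\Phi(Z_{r-1}),\qquad P_r=\Phi(Z_{r-1}+u_{r-1})-\Phi(Z_{r-1}).$$
We have $I_r\ge\min_\mu\langle\mu,u_r\rangle\ge d(p)$. Also $P_1=I_0$, and $P_r\le I_{r-1}$ for $r\ge2$ because $\Phi$ is concave.

Let $g=u_{r-1}-u_r\ge0$ and $Y=\langle\mu^r,g\rangle$. Using $\mu^r$ in the minimum that defines $\Phi(Z_r)$ gives
$$I_r\le P_r-Y=A_r\le P_r\le I_{r-1}.$$
This proves the first assertion.

By first-order optimality at $Z_{r-1}+u_{r-1}$, the objective of any $\mu$ exceeds that of $\mu^r$ by at least $\sum_i\theta B_i\,\mathrm{KL}(\mu_i\|\mu_i^r)$. Subtract $\langle\mu,g\rangle$ and minimize over each marginal separately. This gives
$$I_r\ge P_r-\sum_i\theta B_i\ln\mathbf E_{\mu_i^r}\,e^{g/(\theta B_i)} .$$
By (2) and (5), the entries of $g$ for child $i$ differ by $O(\theta^2\lambda^2B_i)$. So (6) gives $I_r\ge P_r-(1+\rho)Y$ with $\rho=O(\theta\lambda^2)$. Thus $A_r-I_r\le\rho Y\le\rho(I_{r-1}-I_r)$, and
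$$\sum_rA_r\le\Phi(Z_J)-\Phi(0)+\rho I_0 .$$
The first term is at most the total along any fixed route. The second is $O(\theta\lambda^2B)$, because each marginal lives on $a^{O(1)}$ states. Finally, $I_0=O(B)$. ∎

**Lemma 7.** *Under the same hypothesis, (4) and (5) hold at $v$, with an absolute constant in (5). Moreover, for every legal $q$ and each of its options $o$,*
$$\sum_{r=1}^JV_r(q)\le\sum_{r=1}^J\ell_r(o)+O(\theta B).$$

**Proof.** Every option is at least $d(q)$, is $O(B)$, and is nonincreasing in $r$. Put $j_r=\varphi_r(\ell_r)$ and $m_r=\min_o\ell_r(o)$.

We first record three properties of the weights. They are all at least $a^{-O(1)}$, so
$$\min\ell\le\varphi_r(\ell)\le\min\ell+O(\theta^2\lambda^2B).\tag{7}$$
Cauchy–Schwarz gives $\langle\nabla\varphi_r(\ell_r),e^{-\ell_r/\tau}\rangle\ge\langle w_r,e^{-\ell_r/\tau}\rangle$, so
$$\varphi_{r+1}(\ell_r)\le j_r+O(\xi^2B).\tag{8}$$
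Multiplying the inequalities $w_{r+1}(o)\ge(1-\xi^2)w_r(o)e^{(j_r-\ell_r(o))/\tau}$ gives
$$\sum_rj_r\le\sum_r\ell_r(o)+O(\theta^2\lambda^2B).\tag{9}$$

Each record in step 2 is $O(B)$ in absolute value. Indeed, by Lemma 5 the straight routes of all relevant $p$ lie within $O(\theta^{-2}\delta B)=o(B/M^2)$ of each other. By (2), the numbers $B_i(p)$ for fixed $i$ then agree within a constant factor, so $\pi_i=\Omega(B_i(p)/B)$.

The expectation of a record is within $O(\xi^2B)$ of $\langle\mu^r,u_r\rangle$. By Hoeffding's inequality, both estimates are within $\theta^3B$ of $\ell_r$ in every coordinate, except with probability $a^{O(1)}e^{-\Omega(1/\theta)}\le\xi^2$. When $\hat\ell$ is this accurate,
$$\ell_r\le h\le\min(\ell_{r-1},\,\ell_r+2\theta^3B).$$

For such $h$, put $Y=\langle\nabla\varphi_r(h),h-\ell_r\rangle\ge0$ and $G=\varphi_r(h)-Y$. Concavity gives $j_r\le G$, and (6) gives $j_r\ge\varphi_r(h)-(1+2\theta)Y$. Therefore
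$$j_r\le G\le j_r+2\theta\bigl(\varphi_r(\ell_{r-1})-j_r\bigr),\qquad m_r\le G\le m_r+O(\theta^2\lambda^2B),\tag{10}$$
where the last bound uses $G\le\varphi_r(h)$ and (7).

The returned value is linear in $\hat\ell'$, which is independent of $h$. It is always $O(B)$, and truncation has no effect when both estimates are accurate. Hence
$$V_r(q)=G_r+(J+1-r)\xi B\pm O(\xi^2B)\tag{11}$$
for a number $G_r$ satisfying (10).

Now $G_r\ge d(q)$, and by (8) and (10), $G_{r+1}\le G_r+O(\xi^2B)$. The middle term of (11) absorbs these errors, so $V_r\ge d$ and $V_{r+1}\le V_r$ for $r\ge1$. The delayed option of the nearest mesh state shows that $m_r\le1.5B$. So $V_1\le V_0$, and (4) follows.

The bound $m_r\le1.5B$ also shows that a best option comes from a state within $1.5\delta B$ of $q$. That state also offers options to any $\tilde q$ as in (5). So $|m_r(q)-m_r(\tilde q)|\le\theta^2B$, and (5) follows from (10) and (11).

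Finally, sum the first upper bound in (10) over $r$. By (8), the differences in parentheses sum to $O(B)$. Apply (9) and (11), noting that $J^2\xi\le\theta$. ∎

**Lemma 8.** *$d\le f'\le(1+\alpha/\lambda^2)d$.*

**Proof.** The lower bound is (4). For the upper bound, start from the triple $(v,B,q)$ that defines $f'(v,q)$. We assign a scale and a state to each descendant of $v$, recursively.

Given $(v,B,q)$ with $W(q)\le B$, let $p$ be a nearest mesh state. Round a shortest route for $p$ to a mesh route, with child states $q_i$ and excess $X$. Give child $i$ the state $q_i$. Give it the scale $B_i(p)$ if this route is in $\mathcal S(p)$, and $\beta(q_i)$ otherwise.

Let $d_k$ and $b_k$ be the sums of the distances and of the scales $k$ levels below the starting node. Then $b_0\le20\alpha d_0$, and
$$d_{k+1}\le d_k+O(M\xi b_k),\qquad b_{k+1}\le20\alpha d_{k+1}+8b_k/M .$$
By induction, $b_k\le80\alpha d_0$ and $d_k\le(1+O(HM\xi a))d_0\le(1+\lambda^{-3})d_0$.

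For each triple put $S=\sum_{r=1}^JV_r$. We claim that
$$S\le\sum_iS_i+O(\theta\lambda^2B+X/\zeta),\tag{12}$$
where $S_i$ belongs to child $i$. We apply Lemma 7 to an option from $p$; the total charge $J|p-q|/\delta$ is at most $\theta B$.

If the route is in $\mathcal S(p)$, the claim follows from Lemma 6. Otherwise we use the delayed option, for which
$$\sum_rK_r(p)\le\hat D+\sum_i\bigl(S_i-V_J(v_i,\beta(q_i),q_i)\bigr)\le\sum_iS_i+\hat D-|\Delta(p)| .$$
By the definition of a plan, either $\hat D-|\Delta(p)|\le3\theta B$, or $X>\zeta B$ and hence $\hat D\le3X/\zeta$. This proves (12).

By Lemma 4 and the Lipschitz properties,
$$X\le\sum_i\Psi(q_i,W(q_i))-\Psi(q,W(q))+O(\xi B+\alpha d(q)/T).$$
Summed over all triples, the $\Psi$ terms telescope, and the leaves contribute at most $6d_0$. So the total excess is $O(H\alpha d_0/T)$. Since $1/(\zeta T)=O((\log n)^{-1/10})\le\theta$, summing (12) gives
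$$J\,f'(v,q)\le S\le J(1+\lambda^{-3})d_0+O(\theta\lambda^2H\alpha d_0).$$
The lemma follows because $\theta\lambda^2H/J\le\lambda^{-3}$. ∎

### 4.5 Cost Analysis

Calls within one round can descend through all $H$ levels, so their cost must grow by much less than $M$ per level.

**Lemma 9.** *The scales of the fresh samples taken directly by one call of Sample at scale $B$ sum to at most $FB$, where $F=\lambda^{O(1)}$.*

**Proof.** Consider one draw of a child $i$. We saw that the scales $B_i(p)$ agree within a constant factor, so there are $O(1)$ of them. Let $B'$ be one.

By Lemma 5 with $\eta=O(\delta)$, the first coordinates of the required child states lie in an interval of length $O(\theta^{-2}\delta B)$. They therefore meet $O(\theta^{-2}B/B')$ of the intervals of length $\delta B'$ that define cells.

Within one such interval, apply Lemma 5 with $j=i-1$ and $k=i$. Since $\tilde c_i=O(B')$ and $\sqrt\zeta B\le\delta B'$, the second coordinates differ by $O(\theta^{-2}\delta B')$. So $O(\theta^{-4}B/B')$ cells suffice, and their scales sum to $O(\theta^{-4}B)$. There are $2\theta^{-7}$ draws. ∎

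**Proof of Theorem 2.** Take $F\ge2$. Suppose that at a node of height $j$, a value of $f$ or a rough path costs at most $(2F)^jC_0\,d$ steps.

Let $E_r(j)B$ bound the cost of a round-$r$ sample at height $j$ and scale $B$. Such a sample needs $a^{O(1)}$ approximations from Lemma 4, and $a^{O(1)}$ samples from earlier rounds at scales $O(aB)$. Thus, including travel, there is $P=a^{O(1)}$ such that
$$E_r(j)\le F\,E_r(j-1)+P\max_{r'<r}E_{r'}(j-1)+PQ(2F)^jC_0 .$$
Here $E_0=0$ and $E_r(0)=O(1)$. Induction gives $E_r(j)\le4(2F)^jP^rQC_0$.

So $f'$ satisfies the same cost bound as $f$, with $C_0$ multiplied by $a^{O(J)}Q$. The factor $(2F)^j$ does not compound from one stage to the next.

Start from rough paths and perform $\lambda^2$ stages. By Lemma 8 the final table satisfies $d\le f\le(1+2/\lambda^2)d$. Each value costs $d$ times
$$(2F)^H\bigl(a^{O(J)}Q\bigr)^{\lambda^2}n^{O(1/\lambda)}=n^{O(\log\lambda/\lambda)} .$$

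It remains to find a path. Choose the final row by minimizing $f$ at the root over multiples of $N$ in $[-3\lambda N,3\lambda N]$. The chosen state has distance at most $d^*+O(N)$.

Given a chosen state $q$, consider the $k=n^{O(1/\lambda)}$ descendants $\lceil H/\lambda\rceil$ levels below, or the leaves if they are nearer. Choose rows at their common boundaries to minimize the sum of $f$. Allow only multiples of $\lceil f(q)/(k\lambda^2)\rceil$ within $2f(q)$ of the first row. This takes $(k\lambda)^{O(1)}$ values, each at distance $O(d(q))$. The new distances sum to at most $(1+O(\lambda^{-2}))d(q)$.

Now recurse. After at most $\lambda$ repetitions we reach single columns, which we solve by scanning. The resulting path has length $(1+O(1/\lambda))(d^*+O(N))=d^*+O(N)$. ∎

## 5 Extension to Arbitrary Axis-Parallel Rectangular Obstacles

The robot will simulate a walker in a grid scene determined by the real scene. In this section $\kappa$ denotes a factor $2^{O(\sqrt{\log n})}$.

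A *greedy* path moves in one coordinate direction when it can, and otherwise in a specified perpendicular direction. A *gap* of a column is a height at which the column can be crossed horizontally.

Choose one gap in each column, and let $\Lambda$ be the total variation of these heights, starting from 0. Then there is a free rightward path with vertical length at most $\Lambda$. To see this, move vertically toward the next chosen gap at each integer line, and then cross the column. If an obstacle stops the vertical move, cross along its edge. Each unit of vertical motion reduces the distance to the chosen height by one, which proves the bound. Conversely, every path to the wall gives gaps with variation at most its vertical length.

### 5.1 Preparing the scene

We make two changes that the robot can simulate without lengthening any path.

First, extend the contents of column $n$ indefinitely to the right, discarding whatever was there. Motion beyond $x=n-\frac12$ is simulated on that line. Thus the search never touches the wall.

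Second, trace the two greedy paths from $s$ that go up, respectively down, when they can, and otherwise right. Delete all obstacles outside the region between them. Simulate an outside point $(x,y)$ by the point at arclength $\max(x,0)+|y|$ on the upper or lower path, according to the sign of $y$. This map fixes the two paths, is 1-Lipschitz, and does not decrease $x$. The paths need only be traced to the length of the intended search. Now the half-plane $x\le0$ is free.

The rest of the simulation uses no lower bound on obstacle heights, so we may rescale the $y$-axis.

### 5.2 Moving along a vertical line

**Lemma 10 (after [4]).** *Suppose the robot is on a known free staircase, monotone in both coordinates, joining a horizontal ray from a point $c$ to a vertical ray from $c$. Suppose the staircase stays within $w\le n^{O(1)}$ of $c$ in each coordinate. At cost $\kappa w$ the robot can reach $c$ or, if $c$ is inside an obstacle, the point where the vertical ray leaves that obstacle.*

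**Proof.** By symmetry, let the staircase run from $(x_0,c_y)$ to $(c_x,y_0)$, with $x_0\le c_x$ and $y_0\le c_y$. If $w\le1$, walk along the horizontal ray, passing under the $O(1)$ obstacles met. This costs $O(w)$.

Otherwise let $k=2^{\lceil\sqrt{\log n}\rceil}$, and let $c'$ be the coordinatewise minimum of $c$ and $(x_0+w/k,\ y_0+w/k)$. We first reach a point between $c'$ and $c$ in both coordinates. Either the staircase contains such a point, or part of it gives an instance of size $w/k$ for $c'$, which we solve recursively. If $c'$ is inside an obstacle, following its boundary for distance $O(w)$ either reaches such a point or shows that the obstacle contains $c$. In the latter case we are done.

Next walk greedily right and up to one of the rays. If it is the vertical ray, walk greedily left and up until meeting the horizontal ray or the old staircase. This gives a new staircase with $y_0\ge c'_y$. The other case is symmetric and gives $x_0\ge c'_x$.

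Unless $c$ has been reached, $x_0$ or $y_0$ has grown by at least $w/k$. So the cost satisfies $\mathrm{cost}(w)\le(2k+1)(\mathrm{cost}(w/k)+O(w))$, which gives the bound. ∎

The operation $\mathrm{Nearest}(y)$ takes the robot to the free point on its vertical line nearest height $y$, with ties broken upward. Let $e$ be its initial distance from $y$.

The robot follows two greedy paths toward height $y$, one yielding to the left and one to the right. It alternates between them with doubling lengths until one arrives, and applies Lemma 10 to that staircase. If $y$ is inside an obstacle, the robot ends at one edge of that obstacle. It then aims in the same way at its mirror image in $y$ and, if this moves it, at $y$ again. It now knows the nearest free point and a path to it.

All this motion stays within heights $y\pm e$. It costs $O(\kappa(e+w))$ if, in each pair of greedy paths, one arrives within horizontal distance $w$. Since the left half-plane is free, $w=N$ always works.

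### 5.3 Tiles

Fix a horizontal strip. An *up sweep* moves right, climbing over each obstacle it meets, until it is blocked at the top of the strip. A *down sweep* is symmetric.

An up sweep from the bottom cannot rise above a nondecreasing sequence of gaps in the strip, and likewise for down sweeps. So if a range of columns has gaps in the strip forming $k$ monotone runs, then $2k+1$ alternating sweeps cross the range, from any free starting point in the strip. The same holds leftward.

For $h=1,2,4,\dots,N$, partition the horizontal grid edges into dyadic *tiles* of $h$ columns and $h$ rows. A tile with lowest row $y$ has *middle row* $y+\lfloor h/2\rfloor$. Its *strip* consists of the heights within $2h$ of that row.

Take the free point nearest the middle row on the tile's left boundary line. The tile is *easy* if this point lies in the strip and five alternating sweeps from it, starting with an up sweep, cross the tile. Thus a tile is easy whenever it has gaps in its strip forming at most two monotone runs.

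Maximal easy tiles are disjoint. Define a grid scene by opening exactly the edges in their middle rows. This scene does not depend on the robot's coins.

**Lemma 11.** *A sequence of gaps with variation $\Lambda$ yields a rightward grid path of length $\Lambda+O(N)$. Conversely, a rightward grid path of length $\Lambda$ yields a sequence of gaps with variation $\Lambda+O(N)$.*

**Proof.** Round the gaps to integers. Each resulting edge forms an easy tile of size 1, and so lies in a maximal easy tile. The column ranges of these tiles are dyadic, so the maximal ranges partition the columns.

On each maximal range, use the middle row of one corresponding tile. The original sequence comes within $O(h)$ of this row, where $h$ is the length of the range. So the variation grows by $O(\sum h)=O(N)$.

For the converse, choose ranges in the same way and use the gaps found by each tile's five sweeps. ∎

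**Lemma 12.** *The robot can simulate any walk of $m\le n^2$ steps in this grid scene, including its sensing, at cost $O(\kappa(m\log N+N))$. In doing so it performs the five sweeps of every maximal easy tile whose edges are sensed.*

**Proof.** We use the following observation.

(∗) Suppose the robot's line meets a tile of size $h$ that is not easy, and the heights $y\pm e$ lie in its strip. Then $\mathrm{Nearest}(y)$ costs $O(\kappa h)$.

Otherwise two greedy paths from one point would each go further than $h$ horizontally. Together they would cross the tile in two monotone runs, making it easy. For $h>N$ and $e=O(h)$, the same cost bound holds without any tile.

*Testing a tile.* Suppose the robot is on a line meeting a tile of size $h$, within $9h$ of its middle row, and no larger tile containing it is easy. The robot applies Nearest to the middle row. It then tries to reach the left boundary line with eleven sweeps. If it is outside the strip or the sweeps fail, the tile is not easy. Otherwise it applies Nearest again and runs the five defining sweeps. Finally it retraces its steps. By (∗) at size $16h$, the test costs $O(\kappa h)$.

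The walk meets $O(1+m/h)$ tiles of size $h$. Each is tested at most once, so all tests fit within the stated bound.

*Sensing an edge.* Suppose the robot is on the walker's line, and let $e$ denote their current vertical distance. Go through the tiles containing the edge, with sizes $h=N,N/2,\dots,1$. Stop at the first easy one, and declare the edge closed if there is none. At each size do the following.

1. If $e>8h$, *relocate* by applying Nearest to the walker's row. Skip this if the robot relocated within the last $e/4$ steps of the walker and has not changed lines since.
2. If still $e>8h$, declare the edge closed and stop.
3. Otherwise test the tile, unless its status is known.

Step 2 is correct. The robot is at the free point nearest to where the walker was at most $e/4$ steps ago. So every free point on the line is at least $e/2>4h$ from the walker. None lies in the strip of this tile or of a smaller one containing the edge, so these tiles are not easy.

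By (∗), applied at the size between $e$ and $2e$, a relocation costs $O(\kappa e)$. Unless it is the first since a change of line, we charge it to the at least $e/4$ steps since the previous relocation, or since the start.

*Changing lines.* When the walker crosses an edge of a maximal easy tile of size $h$, the robot is within $8h$ of it. The robot waits until the walker is on a side of the tile or outside its rows. No new sensing is needed before then. If the walker is now on another line, the robot enters the strip by Nearest and sweeps to that line. This costs $O(\kappa h)$ and leaves $e=O(h)$.

In this case the walker has made at least $h/2$ steps since it was previously on a side or outside the rows. It has either crossed from side to side, or moved between the middle row and a row outside the tile. These periods are disjoint, so they pay for the changes of line. Together with the steps taken afterward, each also pays for the first relocation that follows. ∎

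### 5.4 The Initial Search Trip

**Proof of Theorem 1.** Try the guesses $\hat L=n,2n,4n,\dots$ in turn. For each, measure heights in units of $u=\hat L/(\lambda N)$. Simulate the algorithm of Theorem 2, stop it at its step bound, and return to $s$.

A unit of simulated motion has real length at most $\max(u,1)$, and $N\max(u,1)=O(M\hat L)$. By Lemma 12, the attempt costs $\hat L$ times a subpolynomial factor.

If the walker finds a path, convert it to known gaps by Lemma 11. Accept if $n$ plus their real variation is at most $2\hat L$. The robot then walks to the wall along a path $\Gamma$ no longer than this sum. Every later trip follows $\Gamma$.

Suppose $L_1\le2\hat L$. By Lemma 11 the grid has a rightward path of length at most $(L_1-n)/u+O(N)\le3\lambda N$. So, except with negligible probability, the sum just computed is at most
$$L_1+O(uN)=L_1+O(\hat L/\lambda).$$

No guess below $L_1/2$ can be accepted. Each guess of at least $L_1$ is accepted except with negligible probability, independently of the others. Costs and accepted lengths are bounded in proportion to the guess. Summing the resulting geometric series gives both expectations. ∎

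## 6 Modification for Point-to-Point Navigation

**Theorem 13.** *Let the target be the free point $t=(n,0)$, and let $L$ be the length of a shortest path from $s$ to $t$. There is a randomized strategy whose first trip has expected length $n^{o(1)}L$, and whose later trips each have expected length at most $(2\sqrt2+o(1))L$.*

**Proof.** Apply Theorem 1 to the line $x=n$. The path $\Gamma$ lies in $0\le x\le n$ and ends at some point $(n,y)$. If $y=0$ we are done, so by symmetry assume $y>0$.

Walk greedily down and left until reaching height 0 or the line $x=0$. In the latter case, return to $s$ and walk greedily right and up until meeting that path or the line $x=n$. Either way we obtain a staircase for $t$ inside $[0,n]\times[0,y]$. Rescale heights if $y>n$. Lemma 10 then reaches $t$ at cost $O(\kappa(n+y))=O(\kappa|\Gamma|)$.

From $t$, walk greedily left and up until meeting $\Gamma$, and then return. The two paths do meet, because $\Gamma$ starts on or below the greedy path and ends on or above it. The piece walked is monotone, so its length is at most $n$ plus the height of the meeting point. This is at most $|\Gamma|$.

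Later trips follow $\Gamma$ to the meeting point and then this piece, for a total of at most $2|\Gamma|$. ∎

## 7 Conclusion and Open Problems

With randomization, one search of length $n^{o(1)}L$ finds a path to the wall that is asymptotically shortest in the rectilinear metric. A deterministic robot needs a search of length $\Omega(nL)$ even for a constant approximation.

We do not know whether a search of length $L(\log n)^{O(1)}$ suffices for a constant approximation. The factor $\sqrt2$ comes from comparing rectilinear with Euclidean length, and we have not shown that it is necessary. The same is true of the additional factor 2 for point targets.
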